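\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iOp}{\mathtt{i}}
\newcommand{\rOp}{\mathtt{r}}
\newcommand{\nOp}{\mathtt{n}}
\newcommand{\neutral}{\bar{\mathtt{n}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\type}{\mathsf{type}}
\newcommand{\Push}{\mathsf{Push}}
\newcommand{\Pop}{\mathsf{Pop}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\cl}[1]{\langle #1\rangle}

\begin{document}

\title[Bounded Reachability with Resources]{A Short Proof that Bounded Reachability is Decidable for Resource Prefix Replacement Systems and Regular Sets}
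\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider prefix replacement systems with finitely many counters that can be
incremented and reset. Lang and L\"oding proved that, for regular sets $A$ and
$B$ of configurations, one can decide whether some bound on the counters allows
every configuration in $A$ to reach $B$. We give a short and self-contained
proof of this theorem. We describe each stack letter by an element of a finite
monoid, close these elements under product and stabilization, and read off the
answer. The correctness of this test follows from Ramsey's theorem and one
induction with two cases. In particular, the decidability of boundedness for
finite automata with such counters is proved along the way and is not assumed.
\end{abstract}

\maketitle

\section{Introduction}

Pushdown systems and prefix replacement systems are the standard models of
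recursive programs, and their reachability questions can be solved by a simple
fixed point computation (see \cite{BEM97}). In 2013, M.~Lang and C.~L\"oding
added counters to these systems in order to model resources that are consumed
unit by unit and refilled at once. Their main result in \cite{LL13} is that
\emph{bounded reachability} is decidable for regular sets $A$ and $B$ of
configurations. The question is whether there is one bound on the counters
within which every configuration of $A$ can reach $B$.

Their proof runs a two-sided saturation over a well-partially ordered monoid of
counter profiles, turns the result into a synchronous transducer, and evaluates
a formula of a quantitative logic on it. The last step relies on the duality,
closure and boundedness theorems for regular cost functions from \cite{Col09}.
Lang later extended the result to two-player games, again by saturation (see
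\cite{Lan14}).

Bounded reachability contains the boundedness problem for finite automata with
counters, so a complete proof has to deal with that problem too. It was solved
by K.~Hashiguchi for one counter without resets \cite{Has82}. H.~Leung
introduced the method of stabilization \cite{Leu88}, and I.~Simon justified it
by factorization forests \cite{Sim94}. D.~Kirsten treated nested counters by
means of Green's relations \cite{Kir05}. Independent counters are covered by
\cite{BC06}, by \cite{AKY08}, which uses factorization forests, and by the
theory of stabilization monoids \cite{Col09,Col13}. The shortest argument we
know of is due to M.~Boja\'nczyk \cite{Boj15}. It is given for nested counters
and is a reduction to the B\"uchi--Landweber theorem on $\omega$-regular games.

We prove the theorem of Lang and L\"oding, for any number of independent
counters, without these tools. Apart from basic facts on finite automata and
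finite semigroups, we use only Ramsey's theorem for pairs. There are two
simplifications. First, we never compute the cost of reaching one configuration
from another. We let the system erase its stack, and for the removal of a
letter we record only whether each counter is reset, merely incremented, or
untouched. The ordinary fixed point computation finds this finite information.
Second, we give a direct proof of the stabilization test for boundedness. If
left multiplication by some letter shrinks the semigroup, we apply induction.
If no letter does, we write down paths of cost at most two.

The test itself is not new. It is Leung's, essentially in the form given for
R-automata by P.\,A.~Abdulla, P.~Krcal and W.~Yi \cite{AKY08}, and our
abstraction of counter operations also comes from there. That a finite
abstraction of the counter profiles suffices for boundedness is remarked at the
end of Section~5 of \cite{LL13}. The induction on the sizes of a semigroup and
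an alphabet is familiar from the Krohn--Rhodes theorem and from T.~Wilke's work
on temporal logic \cite{Wil99}. It has been applied to aperiodic stabilization
semigroups \cite{Kup14}, to factorization forests \cite{GK18}, and to a related
iteration lemma \cite[Lemma~7.1]{Dot27}. We cut words into blocks as P.~Gastin
and S.\,N.~Krishna do in \cite{GK18}. Our contribution is the direct reduction
and the use of this induction on the paths of the automaton. Thanks to
Lemma~\ref{lem:permutation}, the induction needs neither a mirror-image case
nor a one-letter case.

Section~\ref{sec:model} recalls the model and proves the basic estimate on
counter sequences. Section~\ref{sec:automata} establishes the test for finite
automata. In Section~\ref{sec:reach}, we remove the stack and obtain the main
result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes.

\section{Resource Prefix Replacement Systems}
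\label{sec:model}

Let $\Gamma$ be a finite set of counters. In one step, each counter is left
unchanged ($\nOp$), incremented ($\iOp$) or reset to zero ($\rOp$). A step is
thus labeled by an element of $T:=\{\nOp,\iOp,\rOp\}^\Gamma$. For
$\sigma\in T^*$, let $\cost(\sigma)$ be the largest value that a counter takes
when $\sigma$ is executed from zero. Equivalently, it is the largest number of
increments of a counter $c$ in a factor of $\sigma$ that does not reset $c$.

\begin{defi}[see \cite{LL13}]
A \emph{resource prefix replacement system} $(\Sigma,\Delta,\Gamma)$ has a
finite alphabet $\Sigma$ and a finite set of rules
$\Delta\subseteq\Sigma^+\times\Sigma^*\times T$. Its configurations are the
words over $\Sigma$. A rule $(u,v,t)$ gives a step with label $t$ from $uz$ to
$vz$, for each $z\in\Sigma^*$. We write $w\vdash^*_{\le k}w'$ if some possibly
empty sequence of steps leads from $w$ to $w'$ and its sequence of labels has
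cost at most $k$.
\end{defi}

\subsection{The Bounded Reachability Problem}

We are interested in bounds that do not depend on the initial configuration.

\begin{defi}[Bounded Reachability]
A set $B\subseteq\Sigma^*$ is \emph{boundedly reachable} from
$A\subseteq\Sigma^*$ if
\[
  \exists k\in\nat\ \ \forall w\in A\ \ \exists w'\in B:\quad
  w\vdash^*_{\le k}w'.
\]
\end{defi}

For example, take one counter, $\Sigma=\{a\}$, $A=a^*$ and $B=\{\eps\}$. With
the single rule $(a,\eps,\iOp)$, erasing $a^n$ costs $n$, so there is no bound.
After adding the rule $(a,a,\rOp)$, the bound $1$ suffices.

\subsection{Types of Counter Sequences}

Order the operations by $\nOp<\iOp<\rOp$, and write $t\vee t'$ for the
componentwise maximum in $T$. Its neutral element is
$\neutral:=(\nOp,\dots,\nOp)$. The \emph{type} of a sequence is
$\type(t_1\cdots t_n):=t_1\vee\dots\vee t_n$, with $\type(\eps):=\neutral$. A
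component of the type is $\rOp$ if the counter is reset somewhere, and $\iOp$
if it is incremented but never reset. The next lemma lets us replace cheap
blocks by their types.

\begin{lem}\label{lem:blocks}
Let $\sigma=\sigma_1\cdots\sigma_m$ with $m\ge1$ and $\sigma_j\in T^*$, and let
$\tau:=\type(\sigma_1)\cdots\type(\sigma_m)\in T^m$. Then
\[
  \cost(\tau)\ \le\ \cost(\sigma)\ \le\
  (\cost(\tau)+2)\cdot\max_j\cost(\sigma_j).
\]
\end{lem}

\begin{proof}
Fix a counter. A reset-free factor of $\tau$ expands to a reset-free factor of
$\sigma$ with at least as many increments. This gives the first inequality. A
reset-free factor of $\sigma$ consists of whole blocks $\sigma_j$ and at most
two partial ones. The types of the whole blocks form a reset-free factor of
$\tau$, so at most $\cost(\tau)$ of these blocks contain an increment. Each
whole or partial block contributes at most $\max_j\cost(\sigma_j)$ increments.
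\end{proof}

\section{Boundedness of Cost Automata}
\label{sec:automata}

In this section there is no stack. We fix a finite set $Q$ of states and
identify an input letter of an automaton with the set of its transitions. We
first introduce the monoid of these sets and its stabilization. We then compare
the resulting elements with the cheap paths of the automaton, once in each
direction.

\subsection{Summaries and Stabilization}

Let $M$ be the set of all subsets of $Q\times T\times Q$. It is a finite monoid
with product
\[
  x\circ y:=\{(p,t\vee t',q)\mid (p,t,s)\in x\text{ and }(s,t',q)\in y
  \text{ for some }s\in Q\}
\]
and identity $\one:=\{(q,\neutral,q)\mid q\in Q\}$. The product is monotone
with respect to inclusion. We also use $M$ as an alphabet. Juxtaposition always
denotes concatenation of words, and the product is always written $\circ$. For
$Y,Z\subseteq M$ we put $Y\circ Z:=\{y\circ z\mid y\in Y,\ z\in Z\}$, and
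$x\circ Z:=\{x\}\circ Z$.

\begin{defi}
A \emph{path} over $w=x_1\cdots x_n\in M^*$ is a sequence
$q_0,t_1,q_1,\dots,t_n,q_n$ with $(q_{j-1},t_j,q_j)\in x_j$ for all $j$. Its
\emph{cost} is $\cost(t_1\cdots t_n)$ and its \emph{summary} is
$(q_0,\type(t_1\cdots t_n),q_n)$. We denote by $R_k(w)\in M$ the set of
summaries of the paths over $w$ of cost at most $k$.
\end{defi}

The set $R_k(w)$ grows with $k$. We have $R_k(\eps)=\one$, and
$R_k(x)\subseteq x=R_1(x)$ for a letter $x$. Cutting and joining paths gives
\begin{equation}\label{eq:product}
  R_k(uv)\ \subseteq\ R_k(u)\circ R_k(v)\ \subseteq\ R_{2k}(uv).
\end{equation}

A loop can be repeated at bounded cost if it resets every counter that it
increments. Stabilization keeps the summaries that pass through such a loop.

\begin{defi}[Stabilization]
For an idempotent $e=e\circ e$ in $M$, let
\[
  D(e):=\{(s,t,s)\in e\mid t\in\{\nOp,\rOp\}^\Gamma\}
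  \qquad\text{and}\qquad
  e^\sharp:=e\circ D(e)\circ e.
\]
A set $S\subseteq M$ is \emph{closed} if $S\circ S\subseteq S$ and
$e^\sharp\in S$ for every idempotent $e\in S$. The least closed set that
includes $X\subseteq M$ is denoted by $\cl X$.
\end{defi}

\subsection{From Elements to Words}

We use Ramsey's theorem \cite{Ram30} in the following form. For every $h$ and
every finite set of colors there is an $m\ge2$ such that each coloring of the
pairs $i<j$ from $\{1,\dots,m-1\}$ is constant on the pairs from some subset of
size $h$.

\begin{lem}\label{lem:pumping}
Let $X\subseteq M$ and $k\in\nat$. For every $x\in\cl X$ there is a word
$w\in X^+$ with $R_k(w)\subseteq x$.
\end{lem}

\begin{proof}
The claim holds for $x\in X$, and it passes to products by \eqref{eq:product}.
It remains to pass from an idempotent $e$ with $R_k(u)\subseteq e$, where
$u\in X^+$, to $e^\sharp$. Take $m$ from Ramsey's theorem for $h=k+3$ and the
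colors $Q\times T\times Q$. We show that $R_k(u^m)\subseteq e^\sharp$.

Consider a path over $u^m$ of cost at most $k$. For $0\le i<j\le m$, let
$[i,j]$ be the summary of its part over the copies $i+1,\dots,j$ of $u$. By
\eqref{eq:product} and idempotency, $[i,j]\in R_k(u^{j-i})\subseteq e$. Choose
$0<i_1<\dots<i_{k+3}<m$ such that all pairs of these indices have the same
summary $(s,t,s')$. Since $[i_1,i_2]$ ends where $[i_2,i_3]$ starts, $s=s'$.
The path contains $k+2$ consecutive blocks of type $t$ and has cost at most
$k$, so no component of $t$ is $\iOp$. Thus $[i_1,i_2]\in D(e)$. As $[0,i_1]$
and $[i_2,m]$ lie in $e$, we obtain $[0,m]\in e^\sharp$.
\end{proof}

\subsection{From Words to Elements}

For the other direction, we need one bound $k$ such that every $R_k(w)$ with
$w\in X^+$ includes an element of $\cl X$. We begin with the case in which the
letters act as permutations. Here a single loop can be spread over the whole
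word.

\begin{lem}\label{lem:permutation}
Let $S$ be closed, and let $x_1,\dots,x_n\in S$, $n\ge1$, satisfy
$x_j\circ S=S$ for all $j$. Then $y\subseteq R_2(x_1\cdots x_n)$ for some
$y\in S$.
\end{lem}

\begin{proof}
Let $e\in S$ be an idempotent power of $x_1$, and put
$g_j:=e\circ x_1\circ\dots\circ x_j$ for $0\le j\le n$. Since $S$ is finite,
left multiplication by each $x_j$, and hence by each $g_j$, permutes $S$. For
$g_0=e$ this permutation is idempotent, so $e\circ z=z$ for all $z\in S$. Let
$h_j\in S$ be the solution of $g_j\circ h_j=e$; in particular $h_0=e$. For
$1\le j\le n$ we have
$g_{j-1}\circ(h_{j-1}\circ e\circ g_j)=g_j=g_{j-1}\circ x_j$. Canceling
$g_{j-1}$ yields
\begin{equation}\label{eq:letter}
  x_j=h_{j-1}\circ e\circ g_j .
\end{equation}

Let $y:=e^\sharp\circ g_n=h_0\circ D(e)\circ g_n$. Then $y\in S$, and each
triple in $y$ has the form $(s_0,\beta_0\vee t\vee\alpha_n,s_n)$ with
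\[
  (s_0,\beta_0,s)\in h_0,\qquad (s,t,s)\in D(e),\qquad
  (s,\alpha_n,s_n)\in g_n .
\]
For $0<j<n$, the loop $(s,t,s)$ lies in $e=g_j\circ h_j$. Hence there are
\[
  (s,\alpha_j,s_j)\in g_j\quad\text{and}\quad(s_j,\beta_j,s)\in h_j
  \quad\text{with}\quad\alpha_j\vee\beta_j=t .
\]
By \eqref{eq:letter},
\[
  (s_{j-1},\ \beta_{j-1}\vee t\vee\alpha_j,\ s_j)\in x_j
  \qquad(1\le j\le n).
\]
These triples form a path with summary $(s_0,\beta_0\vee t\vee\alpha_n,s_n)$.
All its labels except possibly the first and the last are equal to $t$, which
increments no counter. So its cost is at most $2$.
\end{proof}

The following notion keeps track of the bounds in the general case.

\begin{defi}
A set $Y\subseteq M$ \emph{covers} a language $L\subseteq M^*$ if there is a
$k\in\nat$ such that for every $w\in L$ some $y\in Y$ satisfies
$y\subseteq R_k(w)$.
\end{defi}

Each set $Y$ covers itself, viewed as a set of one-letter words, and $\{\one\}$
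covers $\{\eps\}$. A superset of a cover is again a cover.

\begin{lem}\label{lem:rules}
Suppose that $Y$ covers $L$.
\begin{enumerate}[label=(\roman*)]
\item If $Y'$ covers $L'$, then $Y\cup Y'$ covers $L\cup L'$ and $Y\circ Y'$
  covers $LL'$.
\item If $Z$ covers $Y^+$, then $Z$ covers $L^+$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), take the larger of the two bounds, and for the product apply
\eqref{eq:product}. For (ii), let $k$ and $\ell$ be the bounds for $L$ and
$Y^+$. Given $w_1,\dots,w_m\in L$, choose $y_j\in Y$ with
$y_j\subseteq R_k(w_j)$, and then $z\in Z$ with
$z\subseteq R_\ell(y_1\cdots y_m)$. Each triple in $z$ is the summary of a path
over $y_1\cdots y_m$ of cost at most $\ell$. Replace its $j$-th transition, for
every $j$, by a path over $w_j$ of cost at most $k$ that has this transition as
its summary. The overall summary is unchanged, so Lemma~\ref{lem:blocks} gives
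$z\subseteq R_{(\ell+2)k}(w_1\cdots w_m)$.
\end{proof}

\begin{lem}\label{lem:cover}
If $S$ is closed and $X\subseteq S$, then $S$ covers $X^+$.
\end{lem}

\begin{proof}
We use induction on $(|S|,|X|)$ in lexicographic order. If $x\circ S=S$ for all
$x\in X$, the claim follows from Lemma~\ref{lem:permutation}. This includes the
trivial case $X=\emptyset$.

Otherwise, choose $x\in X$ with $S':=x\circ S\subsetneq S$. The set $S'$ is
closed. Indeed, $S'\circ S\subseteq S'$, and for an idempotent $e\in S'$ we
have $e^\sharp=e\circ e^\sharp\in S'\circ S$. By induction, $S$ covers
$(X\setminus\{x\})^+$ and $S'$ covers $(S')^+$.

Let $L:=X(X\setminus\{x\})^*$. By Lemma~\ref{lem:rules}(i), $S$ covers $L$, and
therefore $S'$ covers $xL$. By Lemma~\ref{lem:rules}(ii), $S'$ covers $(xL)^+$.
Finally,
\[
  X^+=L\,(xL)^*\,\{\eps,x\}.
\]
To see this, remove the longest prefix in $L$ from a word of $X^+$. What
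remains is $\eps$, or $x$, or $x$ followed by a word of $X^+$, with which we
continue. The first of the three factors is covered by $S$, and the other two
by $S\cup\{\one\}$. By Lemma~\ref{lem:rules}(i), $S$ covers $X^+$.
\end{proof}

The two directions together yield the test. Given sets $\In,\Fin\subseteq Q$ of
initial and final states, call $x\in M$ \emph{accepting} if it meets
$\In\times T\times\Fin$.

\begin{thm}[cf.\ \cite{Leu88,AKY08}]\label{thm:automata}
For $X\subseteq M$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is a $k$ such that $R_k(w)$ is accepting for all $w\in X^+$.
\item All elements of $\cl X$ are accepting.
\end{enumerate}
\end{thm}

\begin{proof}
A superset of an accepting element is accepting. Hence (i) implies (ii) by
Lemma~\ref{lem:pumping}, and (ii) implies (i) by Lemma~\ref{lem:cover} with
$S=\cl X$.
\end{proof}

\section{Deciding Bounded Reachability}
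\label{sec:reach}

Fix a resource prefix replacement system $(\Sigma,\Delta,\Gamma)$ and regular
sets $A,B\subseteq\Sigma^*$, given by finite automata. We first restate bounded
reachability as the task of emptying a stack. We then describe the removal of
each stack letter by one element of $M$.

\subsection{Emptying the Stack}

A \emph{stack machine} has a finite state set $Q$, sets $\In,\Fin\subseteq Q$,
and sets of edges $\Push_a,\Pop_a\subseteq Q\times T\times Q$ for $a\in\Sigma$.
For every $z\in\Sigma^*$, an edge $(p,t,q)\in\Push_a$ leads from $(p,z)$ to
$(q,az)$, and an edge $(p,t,q)\in\Pop_a$ leads from $(p,az)$ to $(q,z)$. A
\emph{computation} is a possibly empty sequence of such moves. Its cost and
type are those of its sequence of labels. It \emph{erases} $w$ if it leads from
$\In\times\{w\}$ to $\Fin\times\{\eps\}$.

Take a nondeterministic automaton for $B$ with a single initial state $q_B$
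that no transition enters, and a disjoint automaton for $\Sigma^*\setminus A$.
Let $\In$ and $\Fin$ consist of the initial and final states of both. Turn each
$a$-transition into an edge of $\Pop_a$ with label $\neutral$. For each rule
$(u,v,t)$, attach to $q_B$ a cycle through fresh states that pops the letters
of $u$ from left to right and then pushes the letters of $v$ from right to
left. Its first edge has label $t$ and the others have label $\neutral$.

\begin{lem}\label{lem:machine}
The set $B$ is boundedly reachable from $A$ if and only if there is a $k$ such
that this machine can erase every $w\in\Sigma^*$ at cost at most $k$.
\end{lem}

\begin{proof}
The second automaton erases exactly the words outside $A$, at cost $0$. An
erasing computation from $(q_B,w)$ consists of complete cycles, which perform
replacement steps from $w$ to some $w'$, followed by an accepting run of the
automaton for $B$ on $w'$. Conversely, any such steps and run form an erasing
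computation. Labels $\neutral$ do not affect the cost. So $w$ can be erased
from $q_B$ at cost at most $k$ exactly if $w\vdash^*_{\le k}w'$ for some
$w'\in B$.
\end{proof}

\subsection{Summaries of Stack Letters}

For $a\in\Sigma\cup\{\eps\}$, define $x_a\in M$ by
\[
  x_a:=\{(p,t,q)\mid\text{some computation of type $t$ leads from $(p,a)$ to
  $(q,\eps)$}\}.
\]
No bound on the cost is imposed here, so the usual fixed point computation for
pushdown systems applies. In the next two proofs we use that a computation
remains valid if a word is placed below its stack, or if a bottom part that it
never pops is removed.

\begin{lem}\label{lem:compute}
The elements $x_\eps$ and $x_a$, for $a\in\Sigma$, are computable.
\end{lem}

\begin{proof}
The element $x_\eps$ is the least $E\in M$ with
\[
  \one\subseteq E,\qquad E\circ E\subseteq E,\qquad
  \Push_a\circ E\circ\Pop_a\subseteq E\quad(a\in\Sigma).
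\]
Indeed, $x_\eps$ satisfies these inclusions. A nonempty computation between
empty stacks either has an empty stack in between, or its last move pops the
letter pushed by its first move. By induction on the length, $x_\eps$ is
therefore included in every solution $E$. Since $M$ is finite, the least
solution is found by iteration. Cutting a computation at the move that pops the
initial letter shows that $x_a=x_\eps\circ\Pop_a\circ x_\eps$.
\end{proof}

There are only finitely many triples. Hence we can realize all of them within
one cost bound, whose value the algorithm does not need to know.

\begin{lem}\label{lem:transfer}
There is a $K\in\nat$ such that the following hold for all $k\in\nat$ and all
$w=a_1\cdots a_n\in\Sigma^+$.
\begin{enumerate}[label=(\roman*)]
\item If $w$ can be erased at cost at most $k$, then
  $R_k(x_{a_1}\cdots x_{a_n})$ is accepting.
\item If $R_k(x_{a_1}\cdots x_{a_n})$ is accepting, then $w$ can be erased at
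  cost at most $(k+2)K$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Cut the computation at the first moments at which the stack has height
$n-1,\dots,1$. The $j$-th of the $n$ pieces leads from some
$(q_{j-1},a_j\cdots a_n)$ to $(q_j,a_{j+1}\cdots a_n)$ and never pops any of the
bottom $n-j$ letters. If $t_j$ is its type, then $(q_{j-1},t_j,q_j)\in x_{a_j}$.
These triples form a path from $\In$ to $\Fin$, of cost at most $k$ by
Lemma~\ref{lem:blocks}.

(ii) For each $a\in\Sigma$ and each triple in $x_a$, fix one computation that
witnesses it. Let $K$ bound the costs of these finitely many computations. Take
a path over $x_{a_1}\cdots x_{a_n}$ from $\In$ to $\Fin$ of cost at most $k$.
For $j=1,\dots,n$, run the witness of its $j$-th transition on top of
$a_{j+1}\cdots a_n$. This erases $w$, at cost at most $(k+2)K$ by
Lemma~\ref{lem:blocks}.
\end{proof}

The theorem of Lang and L\"oding now follows.

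\begin{thm}\label{thm:main}
Given a resource prefix replacement system with any finite set of counters, and
regular sets $A$ and $B$ of configurations, it is decidable whether $B$ is
boundedly reachable from $A$. This is the case if and only if $x_\eps$ and all
elements of $\cl{\{x_a\mid a\in\Sigma\}}$ are accepting.
\end{thm}

\begin{proof}
Let $X:=\{x_a\mid a\in\Sigma\}$. By Lemma~\ref{lem:machine}, bounded
reachability means that $\eps$ can be erased and that all nonempty words can be
erased within a common bound. The first condition says that $x_\eps$ is
accepting. By Lemma~\ref{lem:transfer}, the second says that, for some $k$, all
$R_k(w)$ with $w\in X^+$ are accepting. By Theorem~\ref{thm:automata}, this
holds exactly if all elements of $\cl X$ are accepting.

Lemma~\ref{lem:compute} provides $x_\eps$ and $X$. We obtain $\cl X$ by adding
products and stabilizations of idempotents until nothing new appears, which
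terminates because $M$ is finite.
\end{proof}

In the example of Section~\ref{sec:model}, take one-state automata without
transitions for $B=\{\eps\}$ and $\Sigma^*\setminus A=\emptyset$. With the
first rule alone, $x_a=\{(q_B,\iOp,q_B)\}$ is idempotent and
$x_a^\sharp=\emptyset$, so the test fails. With both rules, $x_a$ contains
$(q_B,\rOp,q_B)$. This triple survives all products and stabilizations, and
$(q_B,\nOp,q_B)\in x_\eps$, so the test succeeds.

We remark that everything after Lemma~\ref{lem:machine} applies to an arbitrary
stack machine. Thus the extension mentioned in \cite{LL13}, in which the
sequence of applied rules must lie in a given regular language, is covered as
well: the machine runs an automaton for that language in its states.

\section{Conclusion}
\label{sec:conclusion}

We decided bounded reachability for regular sets by two closure computations in
one finite monoid. The first summarizes the removal of a stack letter, and the
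second closes these summaries under product and stabilization. The correctness
proof needs no result on cost automata.

The approach of \cite{LL13} also yields a transducer for the cost of
reachability between two configurations and an evaluation procedure for a
quantitative first-order logic. These results are of independent interest, and
we have neither used nor reproved them. We also make no claim of improved
complexity. It would be interesting to know whether the games of \cite{Lan14}
admit an equally elementary treatment.

\end{document}
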